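\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\LPC}{\mathbf{LPC(ID)}}
\newcommand{\LPCp}{\mathbf{LPC}^{+}}
\newcommand{\IND}{\mathbf{IND}}
\newcommand{\INDp}{\mathbf{IND}^{+}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\tr}{\triangleright}
\newcommand{\PNC}{\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}}

\begin{document}
\title{Unfounded Sets Are Exponentially Weaker than Level Rankings:
The Proof Complexity of PC(ID)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
PC(ID) is propositional logic with inductive definitions. Its sequent
calculus $\LPC$, like native answer set solvers, handles recursion by
exhibiting unfounded sets. We prove unconditional $2^{\Omega(n)}$ lower
bounds for $\LPC$ on sequents of size $n$. They hold with unrestricted cut,
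with all tautologies as axioms, and with extension by arbitrary total
definitions. We then show that resolution on the level ranking translation
polynomially simulates resolution with unfounded sets. It is exponentially
stronger on a family of Hamiltonian cycle problems, even when unfounded sets
of the given definition are combined with unlimited propositional reasoning.
Finally, we replace unfounded sets by an induction rule, without extension.
Induction hypotheses of bounded depth still give exponential lower bounds.
With unrestricted hypotheses, induction simulates ranking resolution on
positive definitions if and only if circuits can be converted into
polynomial-size formulas with short Frege proofs of correctness.
\end{abstract}

\section{Introduction}

This paper is about the length of proofs in PC(ID), the propositional part of
the logic of inductive definitions FO(ID)~\cite{DT}. We begin with the
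question that motivates it.

An inductive definition says more than that each defined atom is equivalent
to the body of its rule. It also excludes circular support, and there are two
established ways to enforce this. \emph{Native} solvers such as
MiniSat(ID)~\cite{MWDB} and clasp~\cite{GKS} look for an \emph{unfounded
set}, a set of atoms supported only by each other, and add a corresponding
\emph{loop formula}~\cite{LZ} on demand. \emph{Translation-based} solvers give
each defined atom a number, require support to come from smaller numbers, and
pass this \emph{level ranking} constraint to a solver that knows nothing of
definitions~\cite{Jan,Nie}.

Hou, Wittocx and Denecker~\cite{HWD} built their sequent calculus $\LPC$ on
the first method. They had two aims: a proof-theoretic foundation for FO(ID),
and a format for certifying the answers of solvers. The later certificate
format ASP-DRUPE~\cite{ADFHPR} also rests on unfounded sets. The recent
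calculus of Van den Eede and Denecker~\cite{VD} uses an induction rule
instead.

Completeness theorems show that these principles suffice. They do not show
whether anything is lost by choosing them. Resolution lower bounds for
non-recursive problems do not help, since they apply to both kinds of solver.
Moreover, $\LPC$ contains the sequent calculus with cut and ASP-DRUPE contains
extended resolution, and no superpolynomial lower bound is known for either
propositional system. We show that the treatment of recursion can be analysed
separately from the propositional reasoning around it. Our results are the
following.

\begin{enumerate}
\item For a positive definition, we determine exactly how many unfounded sets
an $\LPC$-proof needs. Free propositional reasoning and auxiliary recursive
definitions save none. To prove the induction principle for reachability in a
graph, every loop of the graph must be treated separately. The non-total
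definition rule also needs exponentially many applications, even in the
presence of induction (Theorems~\ref{th:cover}--\ref{th:nontotal}).

\item In terms of proof length, translation is strictly stronger than native
solving. Resolution on level rankings polynomially simulates resolution with
unfounded sets. On certain graphs with $5n$ vertices it refutes Hamiltonicity
in polynomial length, whereas $\LPC$, ASP-DRUPE and native solvers working on
the given definition need $2^n$ steps
(Theorems~\ref{th:sim} and~\ref{th:ham}).

\item To each circuit we associate a sequent that is easy for ranking
resolution, but whose induction hypotheses must compute the circuit. This
gives unconditional lower bounds for the induction calculus, and an exact
condition under which it simulates ranking resolution on positive
definitions. The condition implies both that $\PNC$ and that Frege simulates
extended Frege (Theorems~\ref{th:indlow} and~\ref{th:equiv}).
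\end{enumerate}

Section~\ref{sec:prel} recalls PC(ID) and Section~\ref{sec:sys} defines the
proof systems. Section~\ref{sec:main} proves the first two groups of results
and Section~\ref{sec:comp} the third. The last section discusses related work
and the origins of the methods.

\section{Preliminaries}\label{sec:prel}

\subsection{Syntax}

\emph{PC-formulas} are built from atoms, $\top$ and $\bot$ with
$\neg,\land,\lor$; the connectives $\supset$ and $\equiv$ are abbreviations.
A \emph{definition} $D$ has a finite set $\df(D)$ of \emph{defined} atoms
and, for each $P\in\df(D)$, one rule $P\leftarrow\varphi_P$ whose \emph{body}
$\varphi_P$ is a PC-formula. All other atoms are \emph{open}. An occurrence
is \emph{positive} if it lies under an even number of negations, and $D$ is
\emph{positive} if defined atoms occur only positively in its bodies.
\emph{PC(ID)-formulas} are Boolean combinations of atoms and definitions.

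Given formulas $H_P$ for $P\in U$, we write $\varphi[H/U]$ for the result of
replacing the positive occurrences of each $P\in U$ by $H_P$. If every $H_P$
is $\bot$, we write $\varphi[\bot/U]$.

\subsection{Semantics}

Fix truth values for the open atoms. A \emph{well-founded induction} starts
with all defined atoms unknown and evaluates bodies in Kleene's three-valued
logic. It may make an unknown atom true if its body is true. It may make a
set of unknown atoms false if all their bodies are false afterwards. All
maximal such processes have the same limit. A two-valued interpretation $I$
is a \emph{model} of $D$ if it equals the limit for its open atoms, and $D$
is \emph{total} if the limit is always two-valued. From now on,
interpretations are two-valued.

An interpretation is \emph{closed} for $D$ if it satisfies
$\varphi_P\supset P$ for all $P\in\df(D)$. A positive definition is total,
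and its models are the least closed interpretations for the given values of
the open atoms.

We need two ways in which an interpretation can fail to be a model. For
non-empty $V\subseteq\df(D)$, take fresh copies $V^\tr$ and $V^\diamond$ of
$V$. Let $D^\diamond$ consist of the rules
$P^\tr\leftarrow\varphi_P^\diamond$ for $P\in V$, where
$\varphi_P^\diamond$ has $Q^\tr$ in place of the positive and $Q^\diamond$ in
place of the negative occurrences of each $Q\in V$. This definition is
positive.

\begin{definition}
Let $I$ be an interpretation and $U,V\subseteq\df(D)$ non-empty.
\begin{itemize}
\item $I$ \emph{violates} $U$ if some atom of $U$ is true in $I$ and
$\varphi_P[\bot/U]$ is false in $I$ for all $P\in U$.
\item $V$ \emph{oscillates} in $I$ if, with the atoms of $D$ interpreted by
$I$, the model of $D^\diamond$ makes all of $V^\tr$ false when all of
$V^\diamond$ is true, and all of $V^\tr$ true when all of $V^\diamond$ is
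false.
\end{itemize}
\end{definition}

If $D$ is positive, then $V^\diamond$ does not occur in $D^\diamond$, so no
set oscillates.

\subsection{Circuits and propositional proofs}

Circuits have inputs $X_1,\dots,X_n$ and binary NAND gates. Inputs and gates
are both called \emph{nodes}. The inclusion $\PNC$ holds iff every circuit
has an equivalent formula of polynomially related size. The \emph{depth} of a
formula is measured with unbounded conjunctions and disjunctions, ignoring
negations and treating definitions as atoms.

$\LK$ is the propositional sequent calculus with cut. It is polynomially
equivalent to Frege systems~\cite{CR}. We use three known results.
\begin{itemize}
\item[(F1)] For fixed $k\ge2$, formulas of depth $k$ for the parity of $n$
bits have size $2^{\Omega(n^{1/(k-1)})}$~\cite{Has86}.
\item[(F2)] Andreev's function on $n$ bits, which has circuits of size
$O(n)$, needs formulas of size $n^{3-o(1)}$~\cite{Has98}.
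\item[(F3)] The pigeonhole principle has polynomial-size Frege
proofs~\cite{Buss}.
\end{itemize}

\section{Proof systems for PC(ID)}\label{sec:sys}

A sequent $\Gamma\to\Delta$ consists of two finite sets of PC(ID)-formulas.
It is \emph{valid} if every model of $\Gamma$ satisfies a member of $\Delta$.
Proofs may use a derived sequent any number of times. The \emph{size} of a
proof is the number of symbols in all its inferences, premises included. A
system \emph{simulates} another if it has proofs that are at most
polynomially larger. \emph{Short} means of polynomial size.

\subsubsection{The calculus $\LPC$.}
The calculus of~\cite{HWD} adds four rules to $\LK$. Atoms decorated with
$\tr$, $\diamond$ or a prime are fresh: they do not occur in the conclusion.
The \emph{right} and \emph{left definition rules} are
\[
\frac{\Gamma\to\Delta,\varphi_P}{D,\Gamma\to\Delta,P}
\qquad\qquad
\frac{\neg U^\tr,\Gamma\to\Delta,\neg\varphi_P[U^\tr/U]\quad(P\in U)}
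     {Q,D,\Gamma\to\Delta},
\]
where $Q\in U\subseteq\df(D)$. The \emph{non-total definition rule}, for
non-empty $V\subseteq\df(D)$, is
\[
\frac{V^\diamond,D^\diamond,\Gamma\to\Delta,\bigwedge\neg V^\tr
\qquad \neg V^\diamond,D^\diamond,\Gamma\to\Delta,\bigwedge V^\tr}
     {D,\Gamma\to\Delta}.
\]
We call $U$ a \emph{left set} and $V$ a \emph{non-total set} of the proof.
For total $D$, let $D'$ be $D$ with every defined atom $P$ renamed to $P'$.
The \emph{definition introduction rule} is
\[
\frac{D',\Gamma\to\Delta,P'\equiv P\quad(P\in\df(D))}{\Gamma\to\Delta,D}.
\]
All four rules preserve validity. Every valid sequent $D,\Gamma\to\Delta$ in
which $\Gamma,\Delta$ consist of PC-formulas is
provable~\cite[Section~4]{HWD}.

\subsubsection{The calculus $\LPCp$.}
Our lower bounds hold for a much stronger system. $\LPCp$ is $\LPC$ with two
additions. First, every sequent that is a tautology when definitions are read
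as atoms is an axiom. Second, there is the \emph{extension rule}
\[
\frac{E,\Gamma\to\Delta}{\Gamma\to\Delta},
\]
for any total definition $E$ whose defined atoms do not occur in
$\Gamma,\Delta$. The definition $E$ may be recursive. Nothing is charged for
checking that an axiom is a tautology or that a definition is total.

\subsubsection{The induction rule.}
For $Q\in U\subseteq\df(D)$ and PC(ID)-formulas $H_P$ $(P\in U)$, called
\emph{hypotheses}, the induction rule is
\[
\frac{\varphi_P[H/U],\Gamma\to\Delta,H_P\quad(P\in U)
\qquad\quad H_Q,\Gamma\to\Delta}{Q,D,\Gamma\to\Delta}.
\]
This is a propositional form of the rule of~\cite{VD}. The left definition
rule amounts to the case in which all hypotheses are $\bot$. The system
$\IND$ consists of $\LK$, the right definition rule and the induction rule.
$\INDp$ also has all tautologies as axioms. Neither has the extension rule.

\subsubsection{Loop resolution.}
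A theory $(D,\Gamma)$ is \emph{normal} if $\Gamma$ is a set of clauses and
each body of $D$ is a conjunction or a disjunction of literals. The
\emph{completion} of $D$ is the usual clausal form of the equivalences
$P\equiv\varphi_P$.

Let $U\subseteq\df(D)$ and let $K$ be a set of literals over the atoms of
$D$. Suppose that, for each $P\in U$, the set $U\cup K$ contains all literals
of $\varphi_P$ if this body is a disjunction, and at least one if it is a
conjunction. For $Q\in U$, we call $\neg Q\lor\bigvee K$ a \emph{loop clause},
unless it is a tautology. An interpretation that falsifies it violates $U$.

A \emph{loop refutation} is a resolution refutation from $\Gamma$, the
completion and loop clauses. We allow weakening, which does not shorten
refutations. When rule bodies are named by atoms, the loop nogoods of answer
set solvers~\cite{GKS} are loop clauses. Thus loop resolution is the proof
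system behind clause learning with unfounded set propagation. On normal logic
programs, ASP-DRUPE adds extension variables to it.

\subsubsection{Ranking resolution.}
Let $(D,\Gamma)$ be normal, with $N$ defined atoms, and put
$b=\lceil\log_2(N+1)\rceil$. Give each defined atom $P$ its own $b$ bits,
read as a number $\rk(P)$. For each defined atom $Q$ occurring positively in
$\varphi_P$, take a \emph{link} atom $L_{Q,P}$. The \emph{ranking
translation} consists of $\Gamma$, the completion, and:
\begin{itemize}
\item \emph{support clauses}, the clausal form of $P\supset\varphi_P$ with
each positive defined atom $Q$ in the body replaced by $L_{Q,P}$;
\item the clauses $\neg L_{Q,P}\lor Q$;
\item \emph{comparison clauses} for each link. They use the link, the bits of
$Q$ and $P$, and $O(b)$ private atoms. They can be satisfied by a choice of
the private atoms iff $L_{Q,P}$ is false or $\rk(Q)<\rk(P)$.
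\end{itemize}
This is a basic form of the translations in~\cite{Jan,Nie}. With a standard
comparator, $D$ contributes $O(|D|\,b)$ literal occurrences. Our results hold
for any choice of comparison clauses. A \emph{ranking refutation} is a
resolution refutation of the translation.

If $D$ is positive, the translation is satisfiable iff the theory is. Indeed,
a model can be ranked by the stages of the least fixpoint iteration.
Conversely, a solution of the translation is closed, and induction on rank
puts each of its true defined atoms in the least closed interpretation.

\section{Main results}\label{sec:main}

\subsection{Weak models}

A proof may cut on definitions, introduce new ones and derive them on the
right. We control all of this with a semantics that depends on the sets used
in the proof.

\begin{definition}
Let $\mathcal U,\mathcal V$ be families of sets of atoms. A definition $D$ is
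\emph{weakly true} in $I$ if $I$ is closed for $D$, $I$ violates no subset of
$\df(D)$ in $\mathcal U$, and no subset of $\df(D)$ in $\mathcal V$
oscillates in $I$. Weak truth extends to PC(ID)-formulas by the classical
truth tables. A sequent is \emph{weakly valid} if it is weakly true in every
interpretation.
\end{definition}

The weak truth of a formula depends only on the atoms that occur in it.

\begin{lemma}\label{lem:real}
If $I$ is a model of $D$, then $D$ is weakly true in $I$, for all
$\mathcal U,\mathcal V$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of literals over the atoms of $D$ that are true in
$I$, and let $\Delta$ be empty. If $\varphi_P$ is true and $P$ is false in
$I$, then the premise of the right rule for $P$ is valid. If $I$ violates
$U$, then the premises of the left rule for $U$ are valid, and we choose
$Q\in U$ true in $I$. If $V$ oscillates in $I$, then both premises of the
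non-total rule for $V$ are valid. In each case the conclusion is valid by the
soundness of the rule, yet false in $I$. \qed
\end{proof}

\begin{lemma}[Weak soundness]\label{lem:sound}
If $\mathcal U$ contains the left sets and $\mathcal V$ the non-total sets of
an $\LPCp$-proof, then all its sequents are weakly valid. If $\mathcal U$
contains all sets, the proof may also use the induction rule.
\end{lemma}

\begin{proof}
Weak truth is a Boolean valuation, which settles the axioms and the rules of
$\LK$. For each remaining rule, assume that the premises are weakly valid and
the conclusion is weakly false in $I$. Then all of $\Gamma$ is weakly true
and all of $\Delta$ weakly false. This remains so when fresh atoms are
changed.

\emph{Right rule.} The premise makes $\varphi_P$ true. Since $I$ is closed,
$P$ is true, a contradiction.

\emph{Left rule.} Make $U^\tr$ false. The premises show that
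$\varphi_P[\bot/U]$ is false in $I$ for all $P\in U$. Since $Q$ is true, $I$
violates $U\in\mathcal U$, although $D$ is weakly true.

\emph{Non-total rule.} Make $V^\diamond$ true and interpret $V^\tr$ by the
actual model of $D^\diamond$. By Lemma~\ref{lem:real}, $D^\diamond$ is weakly
true, so the first premise makes all of $V^\tr$ false. With $V^\diamond$
false, the second premise likewise makes all of $V^\tr$ true. So
$V\in\mathcal V$ oscillates in $I$, although $D$ is weakly true.

\emph{Introduction rule.} Interpret the primed atoms by the actual model of
the total definition $D'$. By Lemma~\ref{lem:real} and the premises, each $P$
has the value of $P'$. Hence $I$ is a model of $D$, and $D$ is weakly true, a
contradiction.

\emph{Extension rule.} Interpret $\df(E)$ by the actual model of $E$. By
Lemma~\ref{lem:real}, the premise becomes weakly false.

\emph{Induction rule.} Let $W$ be the set of $P\in U$ for which $H_P$ is
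weakly false. By the premises, $Q\in W$, and $\varphi_P[H/U]$ is weakly false
for $P\in W$. The hypotheses for $U\setminus W$ are weakly true, so putting
the original atoms back in their place cannot increase the value of a body.
Thus $\varphi_P[\bot/W]$ is false for all $P\in W$, and $I$ violates $W$,
although $D$ is weakly true. \qed
\end{proof}

\subsection{Lower bounds for the definition rules}

Let $D$ be positive and let $\Gamma,\Delta$ consist of PC-formulas. A
\emph{spurious model} of the valid sequent $D,\Gamma\to\Delta$ is a closed
interpretation that satisfies $\Gamma$ and no member of $\Delta$. A
\emph{cover} is a family of subsets of $\df(D)$ such that every spurious
model violates one of them.

\begin{theorem}\label{th:cover}
For such a sequent, the least number of distinct left sets in a proof equals
the least size of a cover, both in $\LPC$ and in $\LPCp$.
\end{theorem}

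\begin{proof}
Let $\mathcal U$ be the family of left sets of an $\LPCp$-proof and let
$\mathcal V$ contain all sets. No set oscillates for $D$. A spurious model
that violates no member of $\mathcal U$ would therefore make the sequent
weakly false, contradicting Lemma~\ref{lem:sound}. So $\mathcal U$ includes a
cover.

Conversely, let $U$ belong to a cover and put
$\Gamma_U=\{\neg\varphi_P[\bot/U]:P\in U\}$. With context $\Gamma_U$, the
premises of the left rule are tautologies. Hence $Q,D,\Gamma_U\to{}$ is
derivable for each $Q\in U$. The right rule gives $D,\varphi_P\to P$. By the
definition of a cover, these sequents propositionally entail
$D,\Gamma\to\Delta$ when $D$ is read as an atom. So $\LK$ derives it from
them. \qed
\end{proof}

We apply this to reachability. A \emph{loop} of a directed graph $G$ is a
non-empty set of vertices inducing a strongly connected subgraph; singletons
count. Let $D_G$ have, for each vertex $v$, the rule
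\[
R_v\leftarrow O_v\lor\bigvee_{uv\in G}(E_{uv}\land R_u).
\]
It defines the vertices reachable from the sources $O$ along the selected
arcs $E$. Let $\Gamma_G$ consist of the formulas $O_v\supset H_v$ and
$(E_{uv}\land H_u)\supset H_v$, with new atoms $H_v$. The \emph{induction
principle} for $G$ is the valid sequent
\[
D_G,\Gamma_G\to\bigwedge_v(R_v\supset H_v).
\]

\begin{theorem}[Left definition rule]\label{th:loops}
In $\LPC$ and in $\LPCp$, the least number of distinct left sets in a proof
of the induction principle for $G$ is exactly the number of loops of $G$.
\end{theorem}

\begin{proof}
Identify $v$ with $R_v$. For a loop $L$, let $I_L$ make every $R_v$ true,
make $O_v$ and $H_v$ true iff $v\notin L$, and make $E_{uv}$ true iff
$u,v\in L$. This is a spurious model. Suppose it violates $U$. For $v\in U$,
the atom $O_v$ is false, so $v\in L$. Also, each predecessor of $v$ in $L$
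belongs to $U$. Strong connectivity gives $U=L$. Hence every cover contains
every loop.

Conversely, take a spurious model. The set $W$ of vertices with $R_v$ true
and $H_v$ false is non-empty. For $v\in W$, the formulas $\Gamma_G$ show that
$O_v$ is false, and that $u\in W$ whenever $E_{uv}\land R_u$ is true. In the
graph of selected arcs on $W$, choose a strongly connected component with no
arc entering it. It is a loop of $G$, and it is violated. So the loops form a
cover, and Theorem~\ref{th:cover} applies. \qed
\end{proof}

\begin{example}
A star with $n$ leaves and arcs in both directions has $2^n+n$ loops. Its
induction principle has size $O(n)$ and needs more than $2^n$ inferences.
\end{example}

The induction rule proves these sequents easily, with hypotheses $H_v$. It
does not remove the next lower bound. Let $N_n$ be the definition
\[
A\leftarrow\neg P_0\land\dots\land\neg P_n,\qquad
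P_0\leftarrow\neg A,\qquad
P_i\leftarrow X_i\land\neg A\quad(1\le i\le n).
\]

\begin{theorem}[Non-total definition rule]\label{th:nontotal}
The sequent $N_n\to{}$ is valid. Every proof of it in $\LPCp$, even with the
induction rule added, has at least $2^n$ distinct non-total sets.
\end{theorem}

\begin{proof}
Every step of a well-founded induction preserves the property that $A$ and
$P_0$ are unknown and no $P_i$ is true. Indeed, in such a state no body is
true, and making atoms false cannot falsify the body of $A$ or $P_0$. So
$N_n$ has no model.

For $x\in\{0,1\}^n$, let $I_x$ make $A$ false and $P_0$ true, and give $X_i$
and $P_i$ the value $x_i$. Each defined atom has the value of its body, and
no defined atom occurs positively in a body. Hence $I_x$ is closed and
violates no set.

Suppose that $V$ oscillates in $I_x$. Then the body of each atom of $V$ is
false when $V$ is made true, and true when $V$ is made false. If $P_i\in V$,
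this forces $A\in V$, and also $i=0$ or $x_i=1$. Since $V$ is non-empty,
$A\in V$ in any case. The body of $A$ then forces every true $P_i$ into $V$.
So $V=V_x:=\{A,P_0\}\cup\{P_i:x_i=1\}$.

Apply Lemma~\ref{lem:sound} with all sets in $\mathcal U$ and the non-total
sets of the proof in $\mathcal V$. If some $V_x$ were missing, then $N_n$
would be weakly true in $I_x$. \qed
\end{proof}

\subsection{Unfounded sets versus rankings}

We construct resolution derivations from decision trees. A \emph{state} is a
partial assignment $\rho$, and $\neg\rho$ is the clause consisting of the
literals that $\rho$ falsifies. A decision tree \emph{over} $\rho$ queries
atoms not yet assigned, so each of its leaves is an extension of $\rho$.

\begin{lemma}\label{lem:states}
Let $\Sigma$ be a set of clauses and $\rho_1,\dots,\rho_m$ states. Suppose
that over each $\rho_i$ there is a decision tree with at most $q$ leaves,
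each of which falsifies a clause of $\Sigma$ or extends some $\rho_j$ with
$j<i$. Then $\neg\rho_m$ has a resolution derivation from $\Sigma$ of length
$O(mq)$.
\end{lemma}

\begin{proof}
Derive the clauses $\neg\rho_i$ in order. For a leaf $\sigma$, the clause
$\neg\sigma$ is a weakening of an available clause. Resolve on the queried
atoms, from the leaves to the root. \qed
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $(D,\Gamma)$ be normal, and let $\rho$ make the defined atom $P$ true and
fix its rank. There is a decision tree over $\rho$ with $|D|^{O(1)}$ leaves,
each of which either falsifies a clause of the ranking translation, or makes
a literal $\ell$ of $\varphi_P$ true and, if $\ell$ is a defined atom, fixes
$\rk(\ell)<\rk(P)$. If $\varphi_P$ is a conjunction, $\ell$ can be chosen in
advance.
\end{lemma}

\begin{proof}
Consider the body with links in place of its positive defined atoms. For a
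disjunction, query its literals until a true one is found. For a conjunction,
query the chosen one. If no true literal is found, a support clause is false.
If the literal found is a link $L_{Q,P}$, query $Q$, its bits and the private
atoms of the link. Either a clause is now false, or $Q$ is true and has
smaller rank. The tree has at most $1+|\varphi_P|\,2^{O(b)}$ leaves. \qed
\end{proof}

\begin{theorem}[Simulation]\label{th:sim}
If a normal theory $(D,\Gamma)$ has a loop refutation of length $m$, then it
has a ranking refutation of length $m\,|D|^{O(1)}$.
\end{theorem}

\begin{proof}
It suffices to derive a loop clause $\neg Q\lor\bigvee K$ for a set $U$. Let
$\gamma$ be the state that falsifies exactly the literals of $K$. Consider
the consistent states that extend $\gamma$ by making one $P\in U$ true and
fixing its rank. Order them by this rank.

Apply Lemma~\ref{lem:descent} to $P$, choosing a literal in $U\cup K$ if the
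body is a conjunction. The true literal found cannot belong to $K$. It is
therefore an atom of $U$ of smaller rank, and we have reached an earlier
state. As the last state take $\gamma$ with $Q$ true, and query the bits of
$Q$. Lemma~\ref{lem:states} gives the clause. \qed
\end{proof}

The converse fails on a standard benchmark. For a directed graph with a start
vertex $s$, the usual encoding of the Hamiltonian cycle problem has an open
atom $E_{uv}$ for each arc and, in normal form, the positive definition
\[
A_{sv}\leftarrow E_{sv},\qquad
A_{uv}\leftarrow E_{uv}\land R_u\quad(u\ne s),\qquad
R_v\leftarrow\bigvee_u A_{uv}.
\]
Its clauses are $R_v$ for each vertex, and $\neg E_e\lor\neg E_f$ for distinct
arcs $e,f$ with the same head or the same tail. Its models are the
Hamiltonian cycles.

For $n\ge3$, let $(D_n,\Gamma_n)$ be this theory for the following graph. The
vertices are $p_i,q_i,a_i,b_i,c_i$ for $i\in\mathbb Z_n$, with $s=p_0$. The
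arcs are those of the paths
\[
p_i\,p_{i+1},\qquad q_i\,q_{i+1},\qquad
p_i\,a_i\,b_i\,c_i\,p_{i+1},\qquad q_i\,c_i\,b_i\,a_i\,q_{i+1}.
\]

\begin{theorem}[Separation]\label{th:ham}
The theory $(D_n,\Gamma_n)$ has size $O(n)$, and:
\begin{enumerate}
\item it has a ranking refutation of length $n^{O(1)}$;
\item every $\LPCp$-proof of $D_n,\Gamma_n\to{}$ has at least $2^n$ distinct
left sets;
\item $\Gamma_n$ and the completion remain satisfiable after adding any set
of fewer than $2^n$ clauses over the atoms of $D_n$ that hold in all models
of $D_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The only neighbours of $b_i$ are $a_i$ and $c_i$, so a Hamiltonian cycle
contains $a_ib_ic_i$ or $c_ib_ia_i$. In the first case this segment lies
between $p_i$ and $p_{i+1}$, and in the second between $q_i$ and $q_{i+1}$.
The cycle can therefore never pass from a $p$-vertex to a $q$-vertex. Hence
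the theory and its translation are unsatisfiable.

Divide the atoms of the translation into $n$ groups. Group $i$ contains the
$R$-atoms of the five vertices with index $i$, the $E$- and $A$-atoms of the
arcs leaving them, the rank bits of these defined atoms, and the links and
private atoms that involve these $A$-atoms. Each group has $O(\log n)$ atoms,
and each clause lies within two cyclically consecutive groups. Eliminate the
groups in the order $1,\dots,n-1,0$ by Davis--Putnam resolution. Resolvents
formed while eliminating group $i$ lie within groups $0$, $i$ and $i+1$. So
the empty clause is derived using at most $n\,3^{O(\log n)}$ distinct
clauses.

(2) For $S\subseteq\mathbb Z_n$, select two disjoint cycles. The \emph{lower}
cycle visits all $q_i$ and the triples $c_ib_ia_i$ with $i\in S$. The
\emph{upper} cycle visits all $p_i$ and the remaining triples. Let $I_S$ make
all $R_v$ true, and make $E_e$ and $A_e$ true exactly for the selected arcs.
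It satisfies $\Gamma_n$ and the completion, so it is a spurious model.

Suppose that $I_S$ violates $U$, and let $uv$ be a selected arc. If
$R_v\in U$, then $A_{uv}\in U$. If $A_{uv}\in U$, then $u\ne s$ and
$R_u\in U$. Since $U$ contains a true atom, it contains some $R_v$. Walking
backwards shows that it contains no $R$-atom of the upper cycle and all
$R$-atoms of the lower one. Thus $U$ determines $S$. Every cover has at least
$2^n$ members, and Theorem~\ref{th:cover} applies.

(3) It suffices to show that a clause true in all models of $D_n$ is false in
at most one $I_S$. Let $S\neq S'$, say $i\in S\setminus S'$. Let $J$ make an
atom true iff $I_S$ or $I_{S'}$ does. The vertex $a_i$ lies on the upper cycle
for $S'$ and on the lower cycle for $S$. So all vertices are reachable from
$s$ in $J$, and $J$ is a model of $D_n$. A clause that is false in both $I_S$
and $I_{S'}$ is false in $J$. \qed
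\end{proof}

Loop clauses hold in all models by Lemma~\ref{lem:real}. By part~(3), a
refutation must therefore use $2^n$ of them, whatever sound propositional
reasoning it performs. Extension variables do not help, since they preserve
satisfiability. This covers ASP-DRUPE on the corresponding logic program. It
also covers any other propagator for the definition that explains itself by
clauses over the atoms of the definition.

\section{Complexity results}\label{sec:comp}

A left inference names one unfounded set. An induction inference describes an
unfounded set that varies with the interpretation, namely the set of atoms
whose hypotheses are false. We now show that its power is limited by the
complexity of that description.

For a circuit $C$, let $D_C$ be the following positive definition:
\[
\begin{array}{lll}
T_g\leftarrow X_i\lor Z,\quad & F_g\leftarrow\neg X_i\lor Z\quad
  & \text{if $g$ is the input $X_i$},\\
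T_g\leftarrow F_a\lor F_b, & F_g\leftarrow T_a\land T_b
  & \text{if $g$ is the NAND of $a$ and $b$},\\
B_g\leftarrow T_g\land F_g, & & \text{for every node $g$},\\
Z\leftarrow\bigvee_g B_g.
\end{array}
\]
Read $T_g$ and $F_g$ as saying that $g$ is true and false, respectively, and
$Z$ as absurdity. The sequent $S_C$ is $D_C,Z\to{}$. It has size $O(|C|)$ and
states that evaluating the circuit is consistent. For an input $x$, let $M_x$
contain $T_g$ for the nodes with value~1 and $F_g$ for those with value~0.

\begin{lemma}\label{lem:two}
For each input $x$, exactly two sets of defined atoms are closed: $M_x$ and
$\df(D_C)$. In particular, $S_C$ is valid.
\end{lemma}

\begin{proof}
Both sets are closed. By induction along the circuit, every closed set
includes $M_x$. If it contains any further atom, then it contains some $B_g$,
and hence $Z$. It then contains both $T_g$ and $F_g$ for all inputs, hence
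for all nodes, and hence every defined atom. \qed
\end{proof}

\begin{proposition}\label{prop:easy}
The theory $(D_C,\{Z\})$ has a ranking refutation of length $|C|^{O(1)}$.
\end{proposition}

\begin{proof}
A \emph{state for $g$} makes $Z,T_g,F_g$ true and fixes their ranks, with
$\rk(T_g)$ and $\rk(F_g)$ both below $\rk(Z)$. There are polynomially many
such states. Order them by a topological order of the nodes. We verify the
assumption of Lemma~\ref{lem:states} using Lemma~\ref{lem:descent}, and
disregard leaves that falsify a clause.

Let $g$ be the NAND of $a$ and $b$. Descend from $T_g$ to $F_a$ or $F_b$, say
$F_a$. Then descend from $F_g$ to $T_a$. This gives a state for $a$.

Let $g$ be the input $X_i$. Descent from $T_g$ cannot lead to $Z$, whose rank
is too large, so it makes $X_i$ true. Descent from $F_g$ likewise makes $X_i$
false. So every leaf falsifies a clause.

The last state is the empty one. Query $Z$ and its rank, descend to some
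$B_g$, and descend from $B_g$ to both $T_g$ and $F_g$. This gives a state for
$g$. Each tree combines at most three descents and has polynomial size. \qed
\end{proof}

\begin{lemma}[Extraction]\label{lem:extract}
Suppose that $S_C$ has an $\INDp$-proof of size $s$. Then every node of $C$ is
computed by a formula of size $O(s)$. If all hypotheses have depth at most
$d$, this formula has depth at most $d+4$.
\end{lemma}

\begin{proof}
For a PC(ID)-formula $\psi$, form $\psi^*$ as follows. Replace $D_C$ by
$\top$ and every other definition by $\bot$. Then replace the defined atoms
of $D_C$ by $\top$, and all other atoms except $X_1,\dots,X_n$ by $\bot$.

Number the induction inferences for $D_C$ from $1$ to $t$. If the $j$-th has
data $U$, $Q$ and $H$, put
\[
\Phi_j=\neg H_Q^*\land
\bigwedge_{P\in U}\bigl(\varphi_P[H/U]^*\supset H_P^*\bigr),
\]
and let $K^j_P$ be $H_P^*$ for $P\in U$ and $\top$ for the other defined
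atoms. Replace each sequent $\Gamma\to\Delta$ of the proof by
$\Gamma^*\to\Delta^*,\Phi_1,\dots,\Phi_t$.

Tautologies and $\LK$-inferences are preserved. The conclusion of a right
rule for $D_C$ now has $\top$ on the right. The conclusion of a rule for
another definition has $\bot$ on the left. For the $j$-th induction
inference, the logical rules combine the premises to introduce $\Phi_j$ on
the right, which gives the conclusion. From the end sequent we obtain that
\begin{equation}\label{eq:taut}
\Phi_1\lor\dots\lor\Phi_t
\end{equation}
is a tautology. If the given proof is in $\IND$, we also obtain an
$\LK$-proof of~\eqref{eq:taut} of size $s^{O(1)}$.

Suppose that $\Phi_j$ is true at $x$. Then the set of atoms $P$ for which
$K^j_P$ is true at $x$ is closed and omits $Q$. By Lemma~\ref{lem:two}, it is
$M_x$. Hence the node $g$ is computed by
$\bigvee_j(\Phi_j\land K^j_{T_g})$. The $j$-th disjunct has size linear in
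the premises of the $j$-th inference. If the hypotheses have depth at most
$d$, the disjunct has depth at most $d+3$. \qed
\end{proof}

\begin{theorem}[Induction rule]\label{th:indlow}
\begin{enumerate}
\item There are sequents $S_C$ of size $O(n)$ whose $\INDp$-proofs with
hypotheses of any fixed depth $d$ have size $2^{\Omega(n^{1/(d+3)})}$. Cut
formulas are unrestricted.
\item There are sequents $S_C$ of size $O(n)$ all of whose $\INDp$-proofs
have size at least $n^{3-o(1)}$.
\item $\INDp$ has short proofs of all valid sequents $D,\Gamma\to\Delta$ with
$D$ positive and $\Gamma,\Delta$ sets of PC-formulas if and only if $\PNC$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) and (2), apply Lemma~\ref{lem:extract} to linear-size circuits for
parity and for Andreev's function, and use (F1) and (F2). The same lemma
gives the forward direction of~(3).

Conversely, the value of $P$ in the model of $D$ is computed from the open
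atoms by a polynomial-size circuit. If $\PNC$, it is computed by a short
formula $H_P$. The sequents $\varphi_P[H/\df(D)]\to H_P$ are tautologies, so
induction gives $D,P\to H_P$. The right rule gives $D,\varphi_P\to P$.
Together these say that, if $D$ holds, the interpretation is the least closed
one. The desired sequent follows by logical rules, one tautology and cuts.
\qed
\end{proof}

We finish with the calculus $\IND$ itself, in which tautologies must be
proved.

\begin{theorem}[Induction versus rankings]\label{th:equiv}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\IND$ simulates ranking resolution on normal theories with a
positive definition, where refuting $(D,\Gamma)$ means proving
$D,\Gamma\to{}$.
\item[(b)] The sequents $S_C$ have short $\IND$-proofs.
\item[(c)] For every circuit $C$ there are formulas $G_g$, with $G_g=X_i$ for
the input $X_i$, and Frege proofs of $G_g\equiv\neg(G_a\land G_b)$ for every
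gate $g$ with inputs $a,b$, all of size polynomial in $|C|$.
\end{enumerate}
Each of them implies that $\PNC$ and that Frege simulates extended Frege.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b) follows from Proposition~\ref{prop:easy}.

(b)$\Rightarrow$(c). We use the notation of Lemma~\ref{lem:extract}, which
gives a short proof of~\eqref{eq:taut}. Argue in $\LK$ under the assumption
$\Phi_j$, and write $K$ for $K^j$. The assumption says that $K$ is closed
under every rule and that $K_Q$ is false. One pass through the nodes shows
that $K_Z$ implies every $K_P$. Hence $\neg K_Z$, and therefore
$\neg(K_{T_g}\land K_{F_g})$ for all $g$. A second pass proves
$K_{T_g}\lor K_{F_g}$. So $K_{F_g}\equiv\neg K_{T_g}$, and closure gives
$K_{T_g}\equiv X_i$ for inputs and
$K_{T_g}\equiv\neg(K_{T_a}\land K_{T_b})$ for gates. All these derivations
are short. For a gate $g$, put
\[
G_g=\bigvee_j\Bigl(\Phi_j\land\bigwedge_{i<j}\neg\Phi_i\land K^j_{T_g}\Bigr).
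\]
The equations in (c) follow from~\eqref{eq:taut} by cases on the first true
$\Phi_j$.

(c)$\Rightarrow$(a). Let $(D,\Gamma)$ be normal, with $D$ positive and $N$
defined atoms. Apply (c) to a circuit that iterates the rules $N+1$ times. We
obtain formulas $P^k$ over the open atoms, with short proofs of
\[
\neg P^0\qquad\text{and}\qquad P^{k+1}\equiv\varphi_P^k\quad(0\le k\le N),
\]
where $\varphi_P^k$ has $Q^k$ in place of each defined atom $Q$. Induction on
$k$, using positivity, gives short proofs of $P^k\supset P^{k+1}$.

Write $\new(P,k)$ for $P^k\land\neg P^{k-1}$. There are short proofs that no
atom is new at two stages. There are also short proofs that, if no atom is
new at stage $k$, then none is new at stage $k+1$. So an atom that is new at
stage $N+1$ would give an injection of $N+1$ stages into $N$ atoms. By (F3),
we get short proofs of $\varphi_P^N\supset P^N$. The induction rule now gives
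$D,P\to P^N$. The right rule gives $D,P^k\to P$, by induction on $k$.

Substitute formulas for the additional atoms of the translation:
\begin{itemize}
\item for the $i$-th bit of $P$, the disjunction of $\new(P,k)$ over those
$1\le k\le N$ whose $i$-th bit is~1;
\item for $L_{Q,P}$, the disjunction of $\new(Q,j)\land\new(P,k)$ over
$1\le j<k\le N$;
\item for the private atoms of a link, truth tables in the substituted link
and rank bits that select satisfying values whenever these exist.
\end{itemize}
The tables have $2^{O(b)}$ rows, so all these formulas are short.

Each substituted clause has a short proof from $D,\Gamma$. For a support
clause, $P$ implies $\new(P,k)$ for some $k\le N$, and hence
$\varphi_P^{k-1}$; in this case each $Q^{k-1}$ in that body implies the
substituted link $L_{Q,P}$. A substituted link implies some $Q^j$, and hence
$Q$. For comparison clauses, distinguish cases on the stages, if any, at
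which $Q$ and $P$ are new. Each of the at most $(N+1)^2$ cases fixes all
relevant values and satisfies the clauses. The completion follows from the
right rule, the support clauses and the clauses $\neg L_{Q,P}\lor Q$.
Substituting into a ranking refutation, and simulating resolution by cut,
proves $D,\Gamma\to{}$.

Finally, assume (c). The formula $G_g$ computes the node $g$, so $\PNC$. The
extension axioms of an extended Frege proof describe a circuit. Replacing
each extension variable by the corresponding $G_g$ turns these axioms into
formulas with short Frege proofs. \qed
\end{proof}

Condition (c) holds if $\PNC$ and all tautologies have short Frege proofs.
An unconditional superpolynomial lower bound for $\IND$ on the sequents $S_C$
would thus rule out this conjunction, which is an open problem. We do not
claim such a bound.

\section{Conclusions, related and further work}

The left and non-total definition rules of $\LPC$ each force exponentially
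long proofs, however strong the surrounding propositional reasoning is. Plain
resolution on level rankings is exponentially stronger than resolution with
unfounded sets. The induction calculus cannot match it without two collapses
in complexity theory. These are statements about proof length for a given
definition. They do not compare search heuristics, and the lower bounds do not
cover preprocessing that replaces the definition, for instance by unfolding
its rules.

The closest earlier result is that of Lifschitz and Razborov~\cite{LR}. They
show that, unless $\PNC$, logic programs have no polynomial-size equivalent
formulas in the same vocabulary. That theorem concerns describing all models,
and does not bound the number of loop formulas that one refutation needs.
Gebser and Schaub~\cite{GS} separate tableau calculi for answer set
programming by their branching rules. J\"arvisalo and Oikarinen~\cite{JO}
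relate extended tableaux to extended resolution on tight programs, where loop
formulas are not needed. Chew, de Colnet and Szeider~\cite{CCS} simulate
ASP-DRUPE in a proof system for quantified Boolean formulas. We know of no
earlier superpolynomial lower bound for $\LPC$, or for ASP-DRUPE on normal
programs.

Several of our methods have precedents. Counting indispensable lemmas is used
for DPLL(T) by Hadarean, Horn and King~\cite{HHK}. Exponential lower bounds
for cutting-plane proofs from subtour constraints are due to Chv\'atal, Cook
and Hartmann~\cite{CCH}, and the three-vertex gadget in Theorem~\ref{th:ham}
is familiar from NP-completeness proofs. Weak models are in the spirit of
Henkin semantics for inductive definitions~\cite{BS}. Theorem~\ref{th:cover}
is analogous to lower bounds from the number of responses in a strategy for a
quantified Boolean formula~\cite{BBH}. Section~\ref{sec:comp} adapts strategy
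extraction, and the interplay of circuit and Frege lower bounds, from
Beyersdorff, Bonacina, Chew and Pich~\cite{BBCP}. Here these phenomena occur
in a logic whose validity problem is in coNP, on instances that resolution
refutes after a near-linear translation.

For certification, the results show that extension variables cannot give a
format based on fixed unfounded sets the strength of level rankings. One
topic for further work is a solver that introduces ranks only in those
components where unfounded sets accumulate. Another is to classify the
first-order definitions whose groundings have covers of polynomial size.

\end{document}
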